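# Nearly Tight Approximation Bounds for Maximum Triangle Packing in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partition of $n$ points of diameter $D$ in $\mathbb{R}^d$ into triangles of maximum total perimeter, for fixed $d\ge 2$. For every fixed, efficiently computable norm, we give a deterministic polynomial-time algorithm with additive error $O(D\log n)$ if $d=2$ and $O(Dn^{1-2/d})$ if $d\ge 3$. We also give a $(1-\epsilon)$-approximation whose running time is $2^{O(\epsilon^{-d/2}\log^2(1/\epsilon))}$ times a polynomial. For the Euclidean norm, both exponents are optimal. For every $\gamma>0$, additive error $Dn^{1-2/d-\gamma}$ is NP-hard to achieve. The exponent $d/2$ cannot be lowered unless 3SAT with $N$ clauses is solvable in time $2^{O(N^{c})}$ for some $c<1$.

## 1 Introduction

An instance of the *maximum triangle packing problem* (MTP) is a complete graph on $n$ vertices with nonnegative edge weights, where 3 divides $n$. The task is to cover the vertices by $n/3$ disjoint triangles of largest total weight. The problem is MAX SNP-hard [12], and a ratio of 0.9929 is NP-hard to achieve [6].

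The known algorithms are far from this bound. Hassin and Rubinstein [11] obtained the ratio $\frac{43}{83}-\epsilon$. Chen, Tanahashi, and Wang [5], whose paper is our starting point, raised it to about 0.523 (the value after an erratum). Later progress came from weighted 3-set packing [19], where a recent preprint reaches $\frac23-\epsilon$ [20]. For metric weights, Zhao and Xiao [21] obtained $0.66835-\epsilon$.

The work closest to ours is that of Ćustić, Klinz, and Woeginger [7] on *geometric* instances, whose weights are distances in a normed space $\mathbb{R}^d$. For fixed $d$ they solve polyhedral norms in polynomial time and deduce an approximation scheme for every norm. That scheme takes time $n^{O(\epsilon^{-3(d-1)/2})}$. Their hardness proofs for MTP need unbounded dimension, so they set no limit on what is possible in a fixed space.

In this paper we determine how well Euclidean MTP can be approximated in each fixed dimension $d\ge2$, up to lower-order terms in the exponents. Let $D$ be the diameter of the input.

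- In polynomial time one can come within $O(D\log n)$ of the optimum if $d=2$, and within $O(Dn^{1-2/d})$ if $d\ge3$ (Theorem 1). Coming within $Dn^{1-2/d-\gamma}$ is NP-hard for every $\gamma>0$ (Theorem 3).
- The ratio $1-\epsilon$ can be achieved in time $2^{O(\epsilon^{-d/2}\log^2(1/\epsilon))}$ times a polynomial (Theorem 2). An exponent smaller than $d/2$ would solve 3SAT with $N$ clauses in time $2^{O(N^c)}$ for some $c<1$, and in particular would refute the Exponential Time Hypothesis (Theorem 4).

The algorithms work for every fixed norm that is efficiently computable in the sense of Section 2. The lower bounds are for the Euclidean norm. We do not improve the ratio for arbitrary weights. For comparison, the corresponding exponent for the shortest Euclidean tour is $d-1$ under Gap-ETH [14].

The algorithms rest on a monotonicity property of optimal packings. We combine it with Minty's parametrization of monotone sets [15] and with iterated rounding in the style of Karmarkar and Karp [13]. The lower bounds rest on an exact additive description of the triangles whose incircle is a great circle of a fixed sphere. We embed a hard instance in this curved family at nearly the largest possible density. For this we use a multiscale form of the constructions of Behrend [3] and of Ruzsa and Szemerédi [18], Beneš routing [4], and absorbers in the spirit of design theory [1].

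## 2 Basic Definitions

Fix $d\ge2$ and a norm $\|\cdot\|$ on $\mathbb{R}^d$. Hidden constants may depend on both. We write $|\cdot|$ for the Euclidean norm. The input is a set $V$ of $n$ rational points, where 3 divides $n$. The weight of a triple is
$$w(p,q,r)=\|p-q\|+\|q-r\|+\|r-p\|.$$
A *packing* is a partition of $V$ into triples, and $\mathrm{opt}(V)$ is the largest weight of a packing.

A *fractional packing* gives a mass $x_T\ge0$ to each $T\in V^3$ so that every point lies in total mass 1. A triple may repeat a point, which is then counted with multiplicity. The maximum of $\sum_Tx_Tw(T)$ is denoted by $\mathrm{lp}(V)$. Clearly $\mathrm{lp}(V)\ge \mathrm{opt}(V)$.

The norm is *efficiently computable* if, given an integer $k\ge2$, one can compute in time polynomial in $k$ a set $\mathcal F=-\mathcal F$ of rational vectors with
$$(1-1/k)\|x\|\le\max_{f\in\mathcal F}\langle f,x\rangle\le\|x\|\qquad\text{for all }x.$$
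Every $\ell_p$ norm with rational $p$ has this property. Our algorithms first replace the norm by this maximum. In Section 4 we take $k=n$, which costs at most $D$. In Section 5 we take $k=\lceil1/\epsilon\rceil$, which costs a factor $1-\epsilon$. All their arithmetic is then rational.

## 3 Sketch of Ćustić, Klinz, and Woeginger's Scheme

The scheme of [7] builds on a linearization of Barvinok et al. [2]. For a triple $T=(p_1,p_2,p_3)$, choose $f_i\in\mathcal F$ with $\|p_i-p_{i+1}\|=\langle f_i,p_i-p_{i+1}\rangle$, taking indices modulo 3. Put $u_i=f_i-f_{i-1}$. Then $|u_i|=O(1)$, and for all points $q_1,q_2,q_3$,
$$w(q_1,q_2,q_3)\ \ge\ \sum_i\langle u_i,q_i\rangle\ =\ w(T)+\sum_i\langle u_i,q_i-p_i\rangle. \tag{1}$$
We call $(p_i,u_i)$ a *corner* of $T$, with *position* $p_i$ and *slope* $u_i$.

The scheme guesses how many triangles use each $(f_1,f_2,f_3)\in\mathcal F^3$. After this guess, only an assignment problem remains. Since $|\mathcal F|=O(\epsilon^{-(d-1)/2})$ suffices [9], this gives the running time quoted above.

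## 4 New Computation of a Packing

Our first idea is to round both positions and slopes with precision $\delta$, which causes an error of order only $\delta^2$. Our second idea is that the corners of an optimal solution lie on a $d$-dimensional subset of $\mathbb R^{2d}$, so that few rounded corners occur.

**Lemma 1.** *Let $(p,u)$ and $(p',u')$ be corners of triples used by one optimal packing, or by one optimal fractional packing. Then $\langle u-u',p-p'\rangle\ge0$.*

*Proof.* In a packing, exchange $p$ and $p'$. By (1), the weight increases by at least $\langle u,p'-p\rangle+\langle u',p-p'\rangle$, whether or not the two points are in the same triple. So this quantity is at most 0.

For a fractional packing, take an optimal dual solution $y$. It satisfies $y(p)+y(q)+y(r)\ge w(p,q,r)$ on $V^3$, with equality on the triples used. If $(p,u)$ is a corner of such a triple $(p,q,r)$, then
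$$y(p')-y(p)\ge w(p',q,r)-w(p,q,r)\ge\langle u,p'-p\rangle .$$
Add the symmetric inequality. □

Let $R>0$ and let $1/\delta$ be a positive integer. Divide the space of positions into grid cells of side $\delta R$, and the space of slopes into grid cells of side $\delta$. The *type* of a corner at *scale* $R$ is its pair of cells. For a type $\tau$, let $\bar u_\tau$ be the center of its slope cell.

**Lemma 2.** *The following hold:*

1. *In a solution as in Lemma 1, the corners with $\|p\|\le R$ have $O(\delta^{-d})$ types at scale $R$.*
2. *Suppose that the $i$th corner of $T=(p_1,p_2,p_3)$ has type $\tau_i$ at scale $R_i$, and put $c_T=w(T)-\sum_i\langle\bar u_{\tau_i},p_i\rangle$. If each $q_i$ lies in the position cell of $\tau_i$, then*
$$w(q_1,q_2,q_3)\ge c_T+\sum_i\langle\bar u_{\tau_i},q_i\rangle-O\big(\delta^2(R_1+R_2+R_3)\big).$$

*Proof.* By Lemma 1,
$$|(p-p')/R+(u-u')|^2\ge|p-p'|^2/R^2+|u-u'|^2.$$
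So the corners for which $p/R+u$ lies in a given cube of side $\delta$ have $O(1)$ types. Since $p/R+u$ is bounded, $O(\delta^{-d})$ cubes suffice. Statement 2 follows from (1), because $|\langle u_i-\bar u_{\tau_i},q_i-p_i\rangle|=O(\delta^2R_i)$. □

Translate $V$ so that it contains the origin. The algorithm uses a small constant $c_0>0$ and a large constant $n_0$.

1. If $n\le n_0$, output any packing and stop.
2. Compute an optimal fractional packing, with support $\mathcal S$. Set $1/\delta=\lfloor c_0n^{1/d}\rfloor$. Let $K$ be the number of types, at scale $D$, of the corners of $\mathcal S$. (*Comment:* By Lemma 2, we can choose $c_0$ and then $n_0$ so that $12K\le n/2$.)
3. Introduce a variable $x_T\ge0$ for each $T\in\mathcal S$. For each of the $K$ types $\tau$ and each point $p$ in its position cell, introduce a variable $z_{p\tau}\ge0$. Let $m_{T\tau}$ be the number of corners of $T$ of type $\tau$. Find an optimal vertex of the program
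$$\max\ \sum_Tc_Tx_T+\sum_{p,\tau}\langle\bar u_\tau,p\rangle z_{p\tau}\quad\text{subject to}\quad\sum_\tau z_{p\tau}=1\ \ \forall p,\qquad\sum_pz_{p\tau}=\sum_Tm_{T\tau}x_T\ \ \forall\tau .$$
4. While possible, choose $T$ with $x_T\ge1$ and distinct points $q_1,q_2,q_3$ with $z_{q_i\tau_i}=1$, where $\tau_1,\tau_2,\tau_3$ are the types of the corners of $T$. Output $(q_1,q_2,q_3)$, delete these points, and decrease $x_T$ by 1. (*Comment:* The constraints of Step 3 remain valid.)
5. Recur on the set $V'$ of remaining points.

**Lemma 3.** *We have $|V'|\le n/2$. Moreover, if $W$ is the weight output in Step 4, then $W+\mathrm{lp}(V')\ge\mathrm{lp}(V)-O(Dn^{1-2/d})$.*

*Proof.* Call a point *split* if at least two of its variables are positive. A vertex has at most $n+K$ positive variables, and every point has at least one. So at most $K$ points are split and at most $K$ of the $x_T$ are positive.

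After Step 4, the $x_T$ smaller than 1 sum to at most $K$. Every $T$ with $x_T\ge1$ has a corner of a type to which at most two unsplit points are still assigned. These types have total $z$-mass at most $2K+K$. Hence $\sum_Tx_T\le4K$, and $|V'|=3\sum_Tx_T\le12K\le n/2$.

The solution of Step 2 gives a feasible solution of value $\mathrm{lp}(V)$ in Step 3. By Lemma 2, each triple output in Step 4 weighs at least the resulting decrease of the objective, minus $O(\delta^2D)$.

We turn the remaining solution into a fractional packing of $V'$. Distribute the mass $x_T$ by filling the three corners of $T$ independently, where a corner of type $\tau$ receives $p$ with probability proportional to $z_{p\tau}$. Every point then has mass $\sum_\tau z_{p\tau}=1$. By Lemma 2, the weight is at least the remaining objective, minus $O(\delta^2D)$ per unit of mass. The total loss is $O(n\delta^2D)=O(Dn^{1-2/d})$. □

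Step 1 loses $O(D)$. Summing the losses over sizes at most $n,n/2,n/4,\dots$ gives our first theorem.

**Theorem 1.** *For every fixed $d\ge2$ and every fixed efficiently computable norm, a deterministic polynomial-time algorithm finds a packing of weight at least $\mathrm{opt}(V)-O(D\log n)$ if $d=2$, and at least $\mathrm{opt}(V)-O(Dn^{1-2/d})$ if $d\ge3$.*

## 5 The New Approximation Scheme

We may assume $\epsilon\le1/42$. Move the origin to the point of $V$ that minimizes $S=\sum_{p\in V}\|p\|$, and put $a=S/n$. A random packing contains a given edge with probability $2/(n-1)$, so $\mathrm{opt}(V)\ge S$. It therefore suffices to achieve additive error $O(\epsilon S)$ and rescale $\epsilon$.

**Lemma 4.** *If $n>\epsilon^{-2d}$, error $O(\epsilon S)$ can be achieved in polynomial time.*

*Proof.* Call $p$ *far* if $\|p\|>a/\epsilon$ and *near* if $\|p\|\le6a$. There are $f\le\epsilon n$ far points, and at most $n/6$ points are not near. Group each far point with two arbitrary near points, and apply Theorem 1 to the rest. The rest has diameter at most $2a/\epsilon$, so this call loses $O(\epsilon^{-1}Sn^{-2/d}\log n)=O(\epsilon S)$.

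It remains to show that prescribing the $f$ triples costs $O(\epsilon S)$. Take an optimal packing. At least $n/6$ of its triples consist of near points. Dissolve the at most $3f$ triples that meet a prescribed one. This leaves $3k\le6f$ loose points. Dissolve $2k$ further triples of near points, which is possible since $7f\le n/6$, and give each loose point two of their points.

Every old triple weighs at most twice the sum of the norms of its points. A new triple consisting of $p$ and two near points weighs at least $2\|p\|-12a$. So the loss is $O(fa)=O(\epsilon S)$. □

**Lemma 5.** *If $n\le\epsilon^{-2d}$, error $O(\epsilon S)$ can be achieved in time $2^{O(\epsilon^{-d/2}\log^2(1/\epsilon))}$ times a polynomial.*

*Proof.* Let $1/\delta=\lceil\epsilon^{-1/2}\rceil$. The scale $R_p$ of a point $p$ is the least $2^ja\ge\|p\|$ with integer $j\ge0$. There are $O(\log n)$ scales, and $\sum_pR_p\le3S$. We take the type of a corner at the scale of its point, and regard the scale as part of the type. A point *fits* a type if it has that scale and lies in its position cell. Only $O(n\delta^{-d})$ types are fitted by some point. For three such types, define
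$$c(\tau_1,\tau_2,\tau_3)=\min\Big\{w(q_1,q_2,q_3)-\sum_i\langle\bar u_{\tau_i},q_i\rangle\ :\ q_i\in V\text{ fits }\tau_i\Big\}.$$

By Lemma 2, an optimal packing uses at most $K=O(\delta^{-d}\log n)$ types. Enumerate the multisets of $n$ types with at most $K$ distinct members. For each one, solve two problems:

- Assign the points bijectively to members that they fit, maximizing $\sum_p\langle\bar u_{\tau(p)},p\rangle$. This is bipartite matching.
- Partition the multiset into triples, maximizing the sum of $c$. This is a dynamic program over at most $(n+1)^K$ sub-multisets.

The two solutions combine into a packing whose weight is at least the sum of their values. For the multiset of an optimal packing, Lemma 2 shows that this sum is at least $\mathrm{opt}(V)-O(\delta^2\sum_pR_p)$. We output the best packing found. The time is $(n/\delta)^{O(K)}$ times a polynomial. □

**Theorem 2.** *For every fixed $d\ge2$, every fixed efficiently computable norm, and $0<\epsilon\le\frac12$, a packing of weight at least $(1-\epsilon)\,\mathrm{opt}(V)$ can be found deterministically in time $2^{O(\epsilon^{-d/2}\log^2(1/\epsilon))}$ times a polynomial in the input size.*

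## 6 Tight Triples

From now on the norm is Euclidean. A *code* is a vector $g\in\mathbb R^d$ for which $\varphi(g)=\arcsin|g|$ is within $0.02$ of $\pi/3$. Writing $\varphi=\varphi(g)$, we define its *point*, its *price*, and its *charge* by
$$P(g)=\frac{g}{\sin\varphi\cos\varphi},\qquad y(g)=2(\tan\varphi-\varphi)+\frac{2\pi}3,\qquad\psi(g)=\Big(g,\ \varphi-\frac\pi3\Big)\in\mathbb R^{d+1}.$$
Note that $|P(g)|=\sec\varphi\in[1.9,2.1]$. The *defect* of three codes is $|\psi(g_1)+\psi(g_2)+\psi(g_3)|$. They are *tight* if their defect is 0. Their *slack* is $\sum_jy(g_j)-w(P(g_1),P(g_2),P(g_3))$.

It is classical that a triangle with its vertices on three concentric circles has maximum perimeter when the center is its incenter. We need the following quantitative form.

**Lemma 6.** *Tight triples have slack 0. There is a constant $c_1>0$ such that the slack of any three codes is at least $c_1$ times the square of their defect.*

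*Proof.* Write $P_j=P(g_j)$, $r_j=|P_j|$, and $\varphi_j=\varphi(g_j)$. Let $\vartheta_{ij}$ be the angle between $g_i$ and $g_j$, and let $\{i,j,k\}=\{1,2,3\}$.

*Case 1: $\sum_j\varphi_j=\pi$.* Put $l=\tan\varphi_i+\tan\varphi_j=r_ir_j\sin\varphi_k$. Expanding gives
$$|P_i-P_j|^2-l^2=-2r_ir_j(\cos\varphi_k+\cos\vartheta_{ij}).$$
Since $x\le l+(x^2-l^2)/(2l)$ for all $x$,
$$|P_i-P_j|\le\tan\varphi_i+\tan\varphi_j-\frac{\cos\varphi_k+\cos\vartheta_{ij}}{\sin\varphi_k}.$$
Sum over the three sides, and use $2\sin\varphi_i\sin\varphi_j\cos\varphi_k=\sin^2\varphi_i+\sin^2\varphi_j-\sin^2\varphi_k$. This yields
$$w(P_1,P_2,P_3)\le2\sum_j\tan\varphi_j-\frac{|g_1+g_2+g_3|^2}{2\prod_j\sin\varphi_j}. \tag{2}$$
Here $2\sum_j\tan\varphi_j=\sum_jy(g_j)$. If $\sum_jg_j=0$, the $g_j$ are the sides of a triangle with angles $\varphi_j$. Then $\vartheta_{ij}=\pi-\varphi_k$, and equality holds throughout.

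*Case 2: the general case.* For $\rho\in[0.95,1.05]$, let
$$Y(\rho)=2\pi\rho+2\sum_j\Big(\sqrt{r_j^2-\rho^2}-\rho\arccos(\rho/r_j)\Big).$$
Then $Y(1)=\sum_jy(g_j)$, $Y'(\rho)=2\pi-2\sum_j\arccos(\rho/r_j)$, and $Y''\ge2$. Since $1.9\le r_j\le2.1$, the derivative vanishes at some $\rho$ in this interval.

Let $g_j^*$ have the direction of $g_j$ and satisfy $\arcsin|g_j^*|=\arccos(\rho/r_j)$. The calculation of Case 1 applies to the points $P_j/\rho$ and gives
$$w(P_1,P_2,P_3)\le Y(\rho)-\frac\rho2\Big|\sum_jg_j^*\Big|^2\le Y(1)-(1-\rho)^2-\frac\rho2\Big|\sum_jg_j^*\Big|^2 .$$
The defect is at most $|\sum_jg_j^*|+O(|1-\rho|)$, and the lemma follows. □

We next linearize tightness. Identify the first two coordinates with $\mathbb C$. A code in this plane is, in a unique way, a *chord*
$$[\theta,\theta']=\tfrac12(e^{i\theta'}-e^{i\theta}),\qquad \theta'-\theta\equiv2\varphi\pmod{2\pi}.$$
Three chords are tight if and only if, in some order, they are $[\theta_1,\theta_2]$, $[\theta_2,\theta_3]$, $[\theta_3,\theta_1]$. Indeed, tight chords close up to a triangle with sides $\sin\varphi_j$ and angles $\varphi_j$, and its circumcircle has diameter 1.

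The code with *offset* $\omega=(x,z,\alpha)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ from $[\theta,\theta']$ is $([\theta+x,\theta'+z],\alpha)$. Define
$$\Lambda(\omega_1,\omega_2,\omega_3)=(z_1-x_2,\ z_2-x_3,\ z_3-x_1,\ \alpha_1+\alpha_2+\alpha_3).$$

**Lemma 7.** *Fix three tight chords, ordered as above. There is an invertible matrix $J$ such that the codes with small offsets $\omega_1,\omega_2,\omega_3$ from them have total charge $J\,\Phi(\omega_1,\omega_2,\omega_3)$, where $\Phi$ is analytic, $\Phi(0)=0$, and the derivative of $\Phi$ at 0 is $\Lambda$.*

*Proof.* In the planar coordinates together with the last coordinate, the derivative of the total charge is $\frac12\sum_j(z_j-x_{j+1})(ie^{i\theta_{j+1}},1)$. The three vectors $(ie^{i\theta_j},1)$ are independent, because three points of a circle are not collinear. In the other coordinates the total charge is $\sum_j\alpha_j$. □

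We use the implicit function theorem in the following form.

**(IFT)** Let $f(\xi,\zeta)$ be analytic with $f(0,0)=0$, and let $\partial_\zeta f(0,0)$ be onto, with right inverse $R$. For small $\xi$, the iteration $\zeta\leftarrow\zeta-Rf(\xi,\zeta)$, started at 0, converges geometrically to an analytic solution $\zeta(\xi)=O(|\xi|)$ of $f=0$. If also $\partial_\xi f(0,0)=0$, then $\zeta(\xi)=O(|\xi|^2)$ and its derivative is $O(|\xi|)$.

## 7 Embedding a Hard Instance

An instance of 3-dimensional matching (3DM) has three parts of $q$ elements each, and $m$ *sets*, each with one element from every part. We use three known results.

**Lemma 8.** [8, 12, 16, 17] *There are a constant $\delta_0>0$ and a polynomial-time reduction from 3SAT with $N$ clauses to 3DM with $m\le N(\log N)^{O(1)}$, in which every element is in one, two, or three sets. Satisfiable formulas yield a perfect matching. For unsatisfiable formulas, every matching has at most $(1-\delta_0)q$ sets.*

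We recall why the size is nearly linear. Dinur's PCP theorem [8] and the reduction of [16] give a gap formula of size $N(\log N)^{O(1)}$ with bounded occurrences. Apply the variable rings and clause components of the reduction in [10], omitting its garbage collection. Take three copies with the parts rotated, and join the three copies of each ring tip by one set. The result has linear size, and a satisfying assignment gives a perfect matching. A matching that misses $k$ elements gives an assignment that violates $O(k)$ clauses.

**Lemma 9.** [3] *In time polynomial in $M$ one can find $A\subseteq\{0,\dots,M-1\}$ of size $M^{1-o(1)}$ in which $a_1+a_2=2a_3$ implies $a_1=a_2=a_3$.*

**Lemma 10.** [4] *For a finite set $\mathcal D$, every permutation of $\mathcal D^{\{0,\dots,L-1\}}$ is a product of $2L-1$ permutations, of which the $i$th changes only position $j_i=|L-i|$. They can be found in polynomial time by bipartite edge coloring.*

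Fix a constant $L\ge2$ and an instance from Lemma 8, so that $q\le m\le3q$. Hidden constants may now depend on $L$, and we assume that $m$ is large. Let $M$ be the least integer for which $\mathcal D=A^d$ satisfies $|\mathcal D|^{L-1}\ge m$. Put
$$B=8M,\qquad\eta=B^{-L}M^{-9d},\qquad\sigma=M^{-5d}.$$
By Lemma 9,
$$1/\eta\le m^{\frac{L+9d}{d(L-1)}+o(1)}. \tag{3}$$

We will build a directed graph $H$ and give each edge a code. The triangles of $H$ will be tight, and all other triples of edges will have defect $\Omega(\eta)$. The first three steps define the graph.

1. For each set, create a *gadget*. It has a central directed triangle $T_0=w_0w_1w_2$ and three *arms* $r=0,1,2$. With $k=8L+2$, arm $r$ has vertices $v_0=w_r$, $v_1=w_{r+1}$, $v_2,\dots,v_{k+1}$. It has *hard* edges $h_i=v_iv_{i+1}$ for $0\le i\le k$ and *soft* edges $s_i=v_{i+1}v_{i-1}$ for $1\le i\le k$. Its triangles are $T_i=\{h_{i-1},h_i,s_i\}$. The edge $h_k$ represents the set's element in part $r$. This edge and its endpoints are shared by all gadgets containing that element.
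2. Give $v_i$ in arm $r$ the *color* $\lambda(v_i)=(r+i)\bmod3$. Give the vertices *angles* modulo $2\pi$ by $\theta(w_0)=0$ and
$$\theta(v_{i+1})-\theta(v_i)=\tfrac{2\pi}3+(-1)^i\kappa_r,\qquad(\kappa_0,\kappa_1,\kappa_2)=(0.01,\,0.01,\,-0.02).$$
The *anchor* of an edge $uv$ is $[\theta(u),\theta(v)]$. (*Comment:* The anchors of each triangle are tight. Soft anchors have $\varphi=\pi/3$, and hard anchors have $|\varphi-\pi/3|\in\{0.005,0.01\}$.)
3. For $0\le i\le2L$, call $h_{4i+2}$ the $i$th *port* of its arm. The ports cut each gadget into *blocks*: a central block with seven triangles and three ports, and link blocks with four triangles and two ports. A vertex on no port is *inner*. (*Comment:* Every edge other than a port has an inner endpoint and lies in just one block.)

An *address* is a vector $\sum_{j<L}t^{(j)}B^j\in\mathbb Z^d$ with digits $t^{(j)}\in\mathcal D$. The next three steps solve the linearized problem.

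4. Give the sets distinct addresses. In each part, give the elements distinct addresses with a common lowest digit. The 0th ports of a gadget get the address of its set. In arm $r$, port $2L-1$ gets the address of the element, with the lowest digit changed so as to distinguish the sets containing that element. For each $r$, extend this injection to a permutation of all addresses, and use Lemma 10 to address the ports in between. Port $2L$ gets the address of the element, and we put $j_{2L}=0$. The address of a block is that of its ports of least index. Each vertex inherits the address of its port or, if it is inner, of its block.
5. The *kind* of the $i$th port of arm $r$ consists of $r$, $i$, and the digits of its address in positions $j_i$ and $j_{i+1}$, where these are defined. The kind of a block is the list of the kinds of its ports. The kind of a vertex consists of the kind of its port (or block, if it is inner) and its place there. Number the kinds of vertices by positive integers $\tau(v)=O(M^{4d})$. (*Comment:* A port or a block is determined by its kind and its address.)
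6. For a vertex $v$ with address $(a,b,c)\in\mathbb Z\times\mathbb Z\times\mathbb Z^{d-2}$, put
$$\ell(v)=2B^L\tau(v)+a+\lambda(v)b,\qquad\ell'(v)=\lambda(v)c .$$
The *linear offset* of an edge $uv$ is $\eta\,(\ell(u),\ell(v),\ell'(v)-\ell'(u))$. (*Comment:* These offsets are $O(\sigma)$, and $\Lambda$ vanishes on every triangle. Vertices of different kinds have values of $\ell$ more than $B^L$ apart.)

**Lemma 11.** *Suppose that the edges of a block have offsets of size $O(\sigma)$, with $\Lambda=0$ on each triangle. Then the offsets of the edges other than ports can be corrected so that all triangles of the block are tight. The correction is $O(\sigma^2)$. It is an $O(\sigma)$-Lipschitz function of the given offsets, and this function depends only on the place of the block in its gadget. For $d=2$ it is zero.*

*Proof.* By Lemma 7 and IFT, it suffices to show that the edges other than ports can produce arbitrary values of $\Lambda$ on the triangles of the block.

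In a central block, first use the three edges of $T_0$ to set its value. Next, each $T_i$ with $i\ge1$ has one coordinate of $\Lambda$ that does not involve $s_i$, namely $z(h_{i-1})-x(h_i)$. Set it with $x(h_i)$ if $i$ is odd, and with $z(h_{i-1})$ if $i$ is even. These variables belong to edges of odd index, and each occurs in only one such coordinate. Finally, use $s_i$ to set the other $d$ coordinates.

For $d=2$, offsets with $\Lambda=0$ already give tight chords. □

7. Apply Lemma 11 to the linear offsets in every block. The code of an edge is the code with the corrected offset from its anchor.

**Lemma 12.** *Three edges that do not form a triangle of $H$ have defect $\Omega(\eta)$.*

*Proof.* Let $e_1,e_2,e_3$ have defect less than $c_2\eta$, where $c_2$ is a sufficiently small constant. We show that they form a triangle.

*Anchors.* The anchors form a fixed finite set, and codes are within $O(\sigma)$ of their anchors. So the three anchors are tight. Order them as in Lemma 7. By the choice of $c_2$, the corrected offsets satisfy $|\Phi|<\eta/2$.

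*Kinds.* On the linear offsets we get $|\Lambda|=O(\eta+\sigma^2)=o(\eta B^L)$. By the comment on Step 6, the head of each $e_j$ has the same kind as the tail of $e_{j+1}$. So the edges map to a triangle in the graph $\bar H$ obtained from $H$ by identifying vertices of the same kind.

The images of the ports form a matching in $\bar H$, so this triangle has an inner vertex. It is therefore the image of a triangle in a block of some kind $\beta$. Rotate the indices so that $e_j$ starts at color $j-1$.

*Addresses.* The kind $\beta$ determines the difference between the address of each port and that of the block. So for any address $t$ we can apply Steps 6 and 7 to a hypothetical block of kind $\beta$ with address $t$. Let $F_1(t),F_2(t),F_3(t)$ be the corrected offsets of our triangle in that block. Then $\Phi(F_1(t),F_2(t),F_3(t))=0$.

Each $e_j$ has offset $F_j(t_j)$ for an address $t_j$, found as follows.

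- If $e_j$ is not a port, it lies in a block of kind $\beta$, and $t_j$ is the address of that block.
- If $e_j$ corresponds to the later port of a link block, take its address and replace the one relevant digit by the digit recorded in the kind of the earlier port.
- For any other port, $t_j$ is its own address.

If $t_1=t_2=t_3$, then the comment on Step 5 shows that the edges form a triangle of $H$. So assume otherwise, and write $t_j=(a_j,b_j,c_j)$. The value of $\Lambda$ on the three linear offsets is $\eta\Lambda_0$, where
$$\Lambda_0=(a_1+b_1-a_2-b_2,\ \ a_2+2b_2-a_3-2b_3,\ \ a_3-a_1,\ \ c_1+c_2-2c_3).$$
The first three coordinates sum to $b_1+b_2-2b_3$. So, by Lemma 9, this linear expression vanishes on three *digits* only if they are equal. On any three digits, its coordinates are less than $3M$ in absolute value.

Let $h$ be the highest position in which $t_1,t_2,t_3$ do not all agree. Then
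$$|\Lambda_0|\ge B^h-\frac{3MB^h}{B-1}\ge\frac{B^h}2,\qquad\Delta:=\max_{i,j}|t_i-t_j|=O(B^{h+1})=O(B|\Lambda_0|).$$
Compare our triple with the tight triple $(F_1(t_1),F_2(t_1),F_3(t_1))$. Both the corrections and $\Phi-\Lambda$ are $O(\sigma)$-Lipschitz on offsets of size $O(\sigma)$. Hence
$$|\Phi(F_1(t_1),F_2(t_2),F_3(t_3))|\ge\eta|\Lambda_0|-O(\sigma\eta\Delta)\ge\eta|\Lambda_0|\,(1-O(\sigma B)).$$
Since $\Lambda_0$ is a nonzero integer vector and $\sigma B=o(1)$, this is at least $\eta/2$, a contradiction. □

## 8 Absorbing the Soft Edges

A perfect matching will give triangles of $H$ that cover all hard edges but only some soft ones. We now add codes that can take up the remaining soft edges and are of no use to the hard ones. We identify edges with their codes.

Let $F$ be the finite set of vectors $\pm(\bar p+\bar p')$, where $\bar p$ and $\bar p'$ are hard anchors. A *filler* is a code within $O(\sigma)$ of a *filler anchor*. The filler anchors will form a finite set that does not depend on the instance. Each of them will lie outside $F$ and satisfy $|\varphi-\pi/3|\le0.001$.

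**Lemma 13.** *A triple containing a hard edge and a filler has defect $\Omega(1)$.*

*Proof.* It suffices to show that its anchors are not tight. If the third member is hard, the anchors do not sum to zero, by the definition of $F$. Otherwise the last coordinate of their total charge is at least $0.005-0.002$ in absolute value. □

We work with formal integer combinations of fillers, and write $\langle g\rangle$ for the generator corresponding to $g$. Multisets are the combinations with nonnegative coefficients. We write $X\equiv X'$ if $X-X'$ is a signed sum of $O(1)$ tight triples of fillers. Each derivation below has a bounded number of steps, and its anchors do not depend on the instance. So all hidden constants are uniform.

**Lemma 14.** *One can choose two fillers $E(p)$ for each hard edge $p$, and two fillers $C_T$ for each noncentral triangle $T$, so that $C_T$ is tight with the soft edge of $T$ and, for every triangle $T$,*
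$$C_T\equiv\sum_{p\in T\text{ hard}}E(p)+K_T. \tag{4}$$
*Here $C_T=0$ for central triangles, and $K_T$ is a combination of $O(1)$ filler anchors that depends only on the place of $T$ in its gadget. Moreover, each filler in $E(p)$ or $K_T$ extends to a tight triple of fillers.*

*Proof.* We treat the plane separately.

*Case 1: $d=2$.* Each vertex $v$ has the actual angle $\hat v=\theta(v)+\eta\ell(v)$, and the edge $uv$ is the chord $[\hat u,\hat v]$. Put $v^\pm=\theta(v)+\kappa\pm2\pi/3$, and define the tight triple
$$\mathrm{in}(v)=[v^-,\hat v],\qquad\mathrm{out}(v)=[\hat v,v^+],\qquad\mathrm{rim}(v)=[v^+,v^-].$$
Their anchors are obtained by replacing $\hat v$ with $\theta(v)$. All but finitely many $\kappa\in(0,0.002)$ keep these anchors outside $F$, and we fix such a rational $\kappa$.

Let $E(uv)=\langle\mathrm{out}(u)\rangle+\langle\mathrm{in}(v)\rangle$. If $T$ has soft edge $ab$ and third vertex $c$, then $b^+=a^-$. So $C_T=\langle\mathrm{out}(b)\rangle+\langle\mathrm{in}(a)\rangle$ is tight with $ab$, and (4) holds with $K_T=\langle\mathrm{rim}(c)\rangle$. For a central triangle, let $K_T$ be the sum of its three rims.

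*Case 2: $d\ge3$.* Let $\Sigma$ be the sphere of radius $\varrho=\sqrt3/2$ in the first three coordinates, and let $\Sigma'=\Sigma\setminus F$. All filler anchors will lie in $\Sigma'$. For $u\in\Sigma$ we have $\psi(u)=(u,0)$. The image of the derivative of $\psi$ at $u$ is the hyperplane with normal $\nu_u=(2u/\varrho,-1)$. Distinct $u$ give distinct hyperplanes, and any two of these span $\mathbb R^{d+1}$. So IFT has two consequences.

- A code within $O(\sigma)$ of an anchor $u\in\Sigma$ extends by two fillers to a tight triple. Their anchors are $-u/2\pm v$, where $v\perp u$ and $|v|=\sqrt3\varrho/2$. All but finitely many such $v$ avoid $F$. This defines $C_T$ and proves the last assertion of the lemma.
- For $u\in\Sigma'$ and $\xi\in\mathbb R^{d+1}$ of size $O(\sigma)$, there are fillers anchored at $u$ and $-u$ with total charge $\xi$. We call them a *pair at $u$ of charge $\xi$*.

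Call $u\in\Sigma'$ *generic* if $|\langle u,f\rangle|\ne\varrho^2/2$ for all $f\in F$. A great circle of $\Sigma$ has only finitely many points that are not generic. Fix a generic $u_0$ that is orthogonal to no vector of $F\cap\Sigma$. Let $\chi(\xi)$ be the pair at $u_0$ of charge $\xi$ given by IFT, so that $\chi(0)=\langle u_0\rangle+\langle-u_0\rangle$.

*Claim 1: Every pair of charge $\xi$ is equivalent to $\chi(\xi)$.*

First let $u,v\in\Sigma'$ be orthogonal, with at least one of them generic. Let $(p,p')$ be a pair at $u$ and $(r,r')$ a pair at $v$, of the same charge. Take $e\in\mathbb R^3$ orthogonal to $u$ and $v$, with $|e|^2=\varrho^2/2$, and put
$$\bar a_1=\tfrac{v-u}2+e,\quad\bar a_2=-\tfrac{u+v}2-e,\quad\bar a_3=\tfrac{u-v}2+e,\quad\bar a_4=\tfrac{u+v}2-e .$$
These vectors lie on $\Sigma$. They avoid $F$, since their inner products with $u$ and $v$ are $\pm\varrho^2/2$. They are affinely independent, so their four normals are linearly independent.

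We seek fillers $a_i$, anchored at $\bar a_i$, such that $(p,a_1,a_2)$, $(r,a_2,a_3)$, and $(p',a_3,a_4)$ are tight. The anchors satisfy these three equations. Suppose that covectors $\mu_1,\mu_2,\mu_3$, one for each equation, annihilate the derivative with respect to the $a_i$. Then $\mu_1$, $\mu_1+\mu_2$, $\mu_2+\mu_3$, and $\mu_3$ are multiples of the four respective normals. Their alternating sum is zero, so all of them vanish. Hence the derivative is onto, and IFT gives the $a_i$.

Since the two pairs have equal charge, $(r',a_4,a_1)$ is also tight. Thus both pairs are equivalent to $-\sum_i\langle a_i\rangle$.

For arbitrary $u\in\Sigma'$, choose a generic $v\perp u$, and then $v'\in\Sigma$ orthogonal to $v$ and $u_0$. We have $v'\in\Sigma'$ by the choice of $u_0$. Apply the preceding argument along $u,v,v',u_0$. This proves Claim 1.

*Claim 2: $\chi(\xi)+\chi(\xi')\equiv\chi(0)+\chi(\xi+\xi')$.*

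Fix orthogonal $u,v\in\Sigma'$, and put $(u_1,u_2,u_3)=(u,v,u)$. For $i=1,2,3$, we seek fillers $a_i,a_i'$ anchored at $u_i$ and $b_i,b_i'$ anchored at $-u_i$. They must satisfy the following equations, where the middle row is for $i=2,3$:
$$\begin{aligned}
\psi(a_1)+\psi(b_1)&=\xi,&\psi(a_1')+\psi(b_1')&=\xi',\\
\psi(a_i)+\psi(b_i)&=\psi(a_{i-1})+\psi(b'_{i-1}),\qquad&\psi(a_i')+\psi(b_i')&=\psi(a'_{i-1})+\psi(b_{i-1}),\\
0&=\psi(a_3)+\psi(b_3').
\end{aligned}$$
A solution has $\psi(a_3')+\psi(b_3)=\xi+\xi'$. The four fillers with index $i$ split into two pairs in two ways. So Claim 1 turns a solution into the desired equivalence.

The anchors solve the system for $\xi=\xi'=0$, so it remains to check that the derivative is onto. Take annihilating covectors $\mu_1,\dots,\mu_4$ for the left column and $\mu_1',\mu_2',\mu_3'$ for the right column. Put $\mu_4'=0$.

For $i\le3$, the differences $\mu_i-\mu_{i+1}$ and $\mu'_i-\mu'_{i+1}$ are multiples of $\nu_{u_i}$. The differences $\mu_i-\mu'_{i+1}$ and $\mu'_i-\mu_{i+1}$ are multiples of $\nu_{-u_i}$. The first two have the same sum as the last two, so both sums vanish. Write $\mu_i-\mu_{i+1}=x_i\nu_{u_i}$ and $\mu_i-\mu_{i+1}'=z_i\nu_{-u_i}$. Then
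$$\mu_i-\mu_i'=x_i\nu_{u_i}+z_i\nu_{-u_i},\qquad\mu_{i+1}-\mu'_{i+1}=-x_i\nu_{u_i}+z_i\nu_{-u_i}.$$
Thus $\mu_2-\mu_2'$ and $\mu_3-\mu_3'$ lie in both $\mathrm{span}(\nu_u,\nu_{-u})$ and $\mathrm{span}(\nu_v,\nu_{-v})$. These planes meet in the last coordinate axis. Hence $x_2=z_2$ and $-x_2=z_2$, so $x_2=z_2=0$.

It follows that $\mu_2=\mu_2'$ and $\mu_3=\mu_3'$, which forces $x_1=z_1=x_3=z_3=0$. All the covectors therefore equal $\mu_4'=0$. This proves Claim 2.

For a hard edge $p$ with anchor $\bar p$, define $E(p)=\chi(\psi(p)-\psi(\bar p))$. For a filler $a$ with anchor $\bar a$, Claim 1 gives
$$\langle a\rangle\equiv\chi(\psi(a)-\psi(\bar a))-\langle-\bar a\rangle.$$
If $T$ is not central, the two fillers of $C_T$ have the same total charge as the two hard edges of $T$. The same holds for their anchors. So Claim 2 gives (4), with $K_T=-\sum_{a\in C_T}\langle-\bar a\rangle$. If $T$ is central, Claim 2 gives $\sum_{p\in T}E(p)\equiv3\chi(0)$, and we take $K_T=-3\chi(0)$. □

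A gadget is switched *on* by selecting its triangles of even index, and *off* by selecting those of odd index. Either choice covers each of its non-element hard edges once. Only the first covers its three element edges. We can now finish the construction.

8. Write (4) as $C_T=\sum_{p\in T\text{ hard}}E(p)+K_T+R_T^+-R_T^-$, where $R_T^+$ and $R_T^-$ are sums of $O(1)$ tight triples of fillers.
9. Let $K^*$ be the sum of $K_T$ over the selected triangles when $q$ gadgets are on and $m-q$ are off. Write
$$\sum_{p\text{ hard}}E(p)+K^*=Y^+-Y^-$$
with multisets $Y^+,Y^-$ of size $O(m)$. (*Comment:* $K^*$ does not depend on which gadgets are on.)
10. Let $Z$ consist of $Y^-$, all the $R_T^-$, and, for each member of $Y^+$, two fillers that extend it to a tight triple.
11. Let $X$ be the multiset consisting of the edges of $H$, all the $C_T$, and $Z$. If necessary, repeat one or two fillers to make $|X|$ a multiple of 3. (*Comment:* $|X|=\Theta(m)$.)

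## 9 Analysis of the Lower Bounds

**Lemma 15.** *If the 3DM instance has a perfect matching, then $X$ can be partitioned into tight triples.*

*Proof.* Switch on exactly the gadgets of the matching. The set $\mathcal M$ of selected triangles covers every hard edge once. For each noncentral $T\notin\mathcal M$, group its soft edge with $C_T$. By Steps 8 and 9, what remains before the padding in Step 11 is
$$\sum_{T\in\mathcal M}C_T+Z=Y^+-Y^-+\sum_{T\in\mathcal M}(R_T^+-R_T^-)+Z .$$
This consists of $Y^+$ with its extensions, the $R_T^+$ with $T\in\mathcal M$, and the $R_T^-$ with $T\notin\mathcal M$. All of these split into tight triples. In particular, no padding was added. □

**Lemma 16.** *If every matching has at most $(1-\delta_0)q$ sets, then every partition of $X$ into triples has total slack $\Omega(m\eta^2)$.*

*Proof.* Call a hard edge *spoiled* if its triple is not a triangle of $H$. Let $b$ be the number of spoiled edges. Call a gadget *clean* if none of its non-element hard edges is spoiled.

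Suppose that a clean gadget uses $T_k$ in one arm. Then it must use $T_{k-2},\dots,T_2$ in that arm, then $T_0$, and then all triangles of even index in the other arms. So it covers all three of its elements, and such gadgets form a matching.

At most $b$ element edges are spoiled, and at most $3b$ are covered by gadgets that are not clean. So this matching covers at least $3q-4b$ elements, which gives $b\ge3\delta_0q/4$. At least $b/3$ triples contain a spoiled edge. By Lemmas 6, 12, and 13, each of them has slack $\Omega(\eta^2)$. By Lemma 6, no triple has negative slack. □

**Lemma 17.** *Fix $d\ge2$ and $0<\gamma<1$. A 3SAT formula with $N$ clauses can be mapped in polynomial time to a number $W=O(n)$ and a set $V\subset\mathbb R^d$ of $n\le N(\log N)^{O(1)}$ distinct rational points of diameter at most 5, with the following property. If the formula is satisfiable, then $\mathrm{opt}(V)\ge W$. Otherwise $\mathrm{opt}(V)\le W-\Omega(n^{1-2/d-\gamma})$.*

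*Proof.* By (3), we can choose $L$ so that $\eta^2\ge m^{-2/d-\gamma}$ for large $m$. The weight of a packing of the points $P(g)$, $g\in X$, is $\sum_{g\in X}y(g)$ minus its total slack. So Lemmas 15 and 16 give a gap of $\Omega(m^{1-2/d-\gamma})$.

The finitely many anchors can be chosen with efficiently computable coordinates. Every code arises from $O(1)$ evaluations of elementary functions and $O(1)$ applications of IFT. So in polynomial time we can find distinct rational points within $m^{-3}$ of the points $P(g)$. This changes the weight of any packing by $O(m^{-2})$, which is negligible against the gap. Let $W$ be a rational number slightly below $\sum_gy(g)$, by a margin $O(m^{-2})$ that covers this error. □

Apply Lemma 17 with $\gamma/2$ in place of $\gamma$. For large $n$, a packing within $Dn^{1-2/d-\gamma}$ of the optimum then decides the formula. This proves that the exponent in Theorem 1 is optimal.

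**Theorem 3.** *Fix $d\ge2$ and $\gamma>0$. Unless $P=NP$, no polynomial-time algorithm for Euclidean MTP in $\mathbb R^d$ always finds a packing of weight at least $\mathrm{opt}(V)-Dn^{1-2/d-\gamma}$.*

Finally, suppose that an approximation scheme runs in time $2^{O(\epsilon^{-b})}$ times a polynomial, where $0<b<d/2$. Choose $\gamma>0$ with $b(2/d+\gamma)<1$. On the instances of Lemma 17, some $\epsilon=\Theta(n^{-2/d-\gamma})$ suffices to decide the formula. The running time is then $2^{O(n^{b(2/d+\gamma)})}$, and $n\le N(\log N)^{O(1)}$. So the exponent in Theorem 2 is optimal in the following sense.

**Theorem 4.** *Fix $d\ge2$ and $0<b<d/2$. If Euclidean MTP in $\mathbb R^d$ has a deterministic approximation scheme running in time $2^{O(\epsilon^{-b})}$ times a polynomial in the input size, then 3SAT with $N$ clauses can be solved in time $2^{O(N^c)}$ for some $c<1$.*
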